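# A note on the smallest re-sample size for the bootstrap of maximal deviations of kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the re-sample size $m$ can be when the maximal deviation of a kernel density estimator with bandwidth $h=n^{-\delta}$ is bootstrapped. The density is locally positive and Lipschitz, and the kernel $K$ has compact support and a Lipschitz second derivative. The bootstrap is consistent for all re-sample sizes from $m$ to $n$ if and only if $mh/(\log n)^{r/(r-2)}\to\infty$, where the integer $r\ge3$ depends on $K$. Without studentization, $r$ is 3 or 4. With studentization, $r$ is the first index $j$ at which $\int K^j$ departs from the cumulants of an inverse Gaussian law, and we construct kernels with any prescribed $r$. The threshold for $mh$ can therefore be brought below $(\log n)^{1+\varepsilon}$ for every $\varepsilon>0$, but never down to $\log n$. For $r=3,4$ we also find the exact asymptotic error when $mh$ lies between $(\log n)^3$ and a small power of $n$.

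**Keywords:** Kernel, bootstrap, maximal deviation, inverse Gaussian distribution, shot noise.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$ and density $f$, and let $f_n(t)=(nh)^{-1}\sum_{i=1}^nK((t-X_i)/h)$. The normalized maximal deviation of $f_n$ over an interval has a double-exponential limit (Bickel and Rosenblatt (1973)), which it approaches at a logarithmic rate (Konakov and Piterbarg (1984)). Mojirsheibani (2021) showed that the bootstrap achieves a polynomial rate even with re-samples of size $m=n^\nu$, provided that $mh$ grows like a power of $n$. He treated both the non-studentized statistic and a studentized one, in which the deviation is divided by the square root of the estimator itself.

This note asks how much further $m$ can be reduced. Strong approximations (Komlós et al. (1975), Rio (1994)) lead to errors of order $(\log n)^{3/2}(mh)^{-1/2}$. So does the Gaussian approximation of Chernozhukov et al. (2026), which is sharp for general bounded summands. These methods stop at $mh\asymp(\log n)^3$.

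We show that this is the true threshold for ordinary kernels, and that no smooth compactly supported kernel takes the non-studentized statistic below $(\log n)^2$. The studentized statistic behaves differently. Its possible thresholds are exactly
$$(\log n)^3,\quad(\log n)^2,\quad(\log n)^{5/3},\quad(\log n)^{3/2},\quad\dots$$
and each is attained by a smooth kernel of arbitrarily high order.

The reason is an identity of Shuster (1968). If $S$ is inverse Gaussian with mean $\mu$ and variance $\lambda\mu$, then $(S-\mu)^2/(\lambda S)$ is exactly $\chi^2_1$, however small $\mu$ is. This ratio has the form of the squared studentized statistic. The cumulants of a Poissonized kernel estimator are proportional to the integrals $\int K^j$. They can never be Gaussian, because $\int K^4>0$, but they can be inverse Gaussian up to any finite order.

Several ingredients come from earlier work. The link between matching cumulants and exponents of the form $r/(r-2)$ is that of Linnik's zones of normal attraction (Ibragimov and Linnik (1971)). Anderson et al. (1997) used Cramér's series for maxima of independent Poisson variables. For two-sided maxima of sums whose correlations stay away from one, Jirak and Peer (2027) showed that the odd corrections cancel, and Wu et al. (2026) noted a hyperbolic cosine factor for self-normalized sums at the critical scale. Our proof uses exponential tilting of a smoothed Poisson process, as in Rabinowitz and Siegmund (1997), and a Fourier formula for crossings, as in Biermé and Desolneux (2012). To our knowledge, the classification of thresholds and the kernels that attain them are new.

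## 2 Main results

### 2.1 The setup and the background

Fix $a<b$. We use two assumptions.

**Assumption (A).** For some $\varepsilon_0>0$, the density $f$ is strictly positive and Lipschitz on $[a-\varepsilon_0,b+\varepsilon_0]$.

**Assumption (B).** The kernel $K$ vanishes outside $[-R,R]$ for some $R\ge1$, satisfies $\int K=1$, and has a Lipschitz second derivative on $\mathbb R$.

The kernel may change sign. It is smoother than in Mojirsheibani (2021), but no vanishing moments are required. Put $\lambda=\int K^2$, $\lambda_1=\int(K')^2$ and $\lambda_2=\int(K'')^2$, and define $\ell>0$ by
$$e^{\ell^2/2}=\frac{b-a}{2\pi h}\sqrt{\lambda_1/\lambda},\qquad\text{so that}\quad \ell^2=2\log(1/h)+O(1).\tag{1}$$
Let $f_{mn}$ be the kernel estimator, with the same $h$, computed from $m$ draws from the empirical distribution $F_n$. With suprema taken over $[a,b]$, set
$$M_n=\ell\sqrt{\tfrac{nh}{\lambda}}\,\sup\frac{|f_n-Ef_n|}{\sqrt f}-\ell^2,\qquad M_{mn}=\ell\sqrt{\tfrac{mh}{\lambda}}\,\sup\frac{|f_{mn}-f_n|}{\sqrt{f_n}}-\ell^2,$$
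$$\widehat M_n=\ell\sqrt{\tfrac{nh}{\lambda}}\,\sup\frac{|f_n-Ef_n|}{\sqrt{f_n}}-\ell^2,\qquad \widehat M_{mn}=\ell\sqrt{\tfrac{mh}{\lambda}}\,\sup\frac{|f_{mn}-f_n|}{\sqrt{f_{mn}}}-\ell^2 .$$
A statistic is $+\infty$ if the function under the square root is not positive throughout $[a,b]$. We treat two cases together.

* **Case N** (non-studentized): $(M,M^*)=(M_n,M_{mn})$, and $\kappa_j=0$ for $j\ge3$.
* **Case S** (studentized): $(M,M^*)=(\widehat M_n,\widehat M_{mn})$, and $\kappa_j=(2j-3)!!\,\lambda^{j-1}$ for $j\ge 3$.

In each case define
$$r=\min\Big\{j\ge3:\int K^j\ne\kappa_j\Big\},\qquad d=\frac{\int K^r-\kappa_r}{r!\,\lambda^{r/2}}\neq0.\tag{2}$$
In Case N we have $r\in\{3,4\}$. In Case S, $r$ is finite, because $\int K^j$ grows at most exponentially in $j$ and $\kappa_j$ grows faster.

Let $P^*$ denote probability given the data, and let
$$\Delta_{mn}=\sup_x\big|P^*\{M^*\le x\}-P\{M\le x\}\big|.$$
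All statements involving $P^*$ hold almost surely. They also hold with the unconditional probability $P$ in place of $P^*$. For that version, Theorem 2 of Mojirsheibani (2021) gives, under its assumptions, a polynomial bound with unspecified exponents when $\delta<1/3$ and $m=n^\nu$ with $\delta<\nu<1$.

**Theorem 1** *Suppose that (A) and (B) hold and that $h=n^{-\delta}$, $0<\delta<1$. Let $m=m(n)$ satisfy $mh/\log n\to\infty$, and put $\rho_n=\ell^{\,r}(mh)^{1-r/2}$. In either case the following hold.*

*(i) If $\rho_n\to\rho<\infty$, then $P^*\{M^*\le x\}\to\exp\{-2\,\Xi(\rho)e^{-x}\}$ for every $x$, where*
$$\Xi(\rho)=\frac1{b-a}\int_a^b\frac{\exp\{d\rho f(t)^{1-r/2}\}+\exp\{(-1)^rd\rho f(t)^{1-r/2}\}}2\,dt .$$

*(ii) Let $\rho_n\to\infty$. Then, for every $x$, $P^*\{M^*\le x\}$ tends to 1 if $r$ is even and $d<0$, and to 0 otherwise.*

*(iii) $\Delta_{mn}\to0$ if and only if $mh/(\log n)^{r/(r-2)}\to\infty$.*

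*Moreover, for arbitrary positive integers $m_n\le n$,*
$$\max_{m_n\le m\le n}\Delta_{mn}\to0\quad\Longleftrightarrow\quad \frac{m_nh}{(\log n)^{r/(r-2)}}\to\infty .\tag{3}$$

The next result shows that every threshold allowed by Theorem 1 occurs in Case S.

**Theorem 2** *Let $r\ge3$ and $s\ge1$ be integers. There is an even, compactly supported $C^\infty$ kernel with $\int K=\int K^2=1$ and $\int v^jK(v)\,dv=0$ for $1\le j\le s$, whose index (2) in Case S equals $r$. The sign of $d$ can be prescribed. If $s=1$, the kernel can be taken nonnegative and unimodal.*

Above the threshold we have the following rates.

**Theorem 3** *Suppose that (A) and (B) hold and that $h=n^{-\delta}$, $0<\delta<1$. Put $C_f=(b-a)^{-1}\int_a^b dt/f(t)$. There is an $\varepsilon_1>0$, depending only on $K$ and $\delta$, such that if $mh/(\log n)^3\to\infty$ and $mh\le n^{\varepsilon_1}$, then in either case*
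$$\Delta_{mn}\sim\frac{d^2C_f}{2e}\,\frac{\ell^6}{mh}\quad(r=3),\qquad \Delta_{mn}\sim\frac{|d|\,C_f}{e}\,\frac{\ell^4}{mh}\quad(r=4),\qquad \Delta_{mn}=O\Big(\frac{\ell^2}{mh}\Big)\quad(r\ge5).$$

For $m=n^\nu$ with $\delta<\nu\le\delta+\varepsilon_1$, the error of the non-studentized bootstrap is thus $n^{-(\nu-\delta)+o(1)}$ for every kernel satisfying (B). The exponent is twice the one that strong approximation yields, and it cannot be improved.

The proofs also give the exact range of small bandwidths for the classical limit theorem.

**Corollary 1** *Suppose that (A) and (B) hold, $h\to0$ and $nh/\log(1/h)\to\infty$. In either case, $P\{M\le x\}\to\exp\{-2e^{-x}\}$ for all $x$ if and only if $nh/(\log(1/h))^{r/(r-2)}\to\infty$.*

### 2.2 Preliminary results

Below, $C$ and $c$ are positive constants that may change from line to line. Put
$$\psi(\theta)=\int(e^{\theta K}-1),\qquad I(z)=\sup_\theta\{\theta z-\psi(\theta)\},\qquad V(\theta)=\int(K')^2e^{\theta K}.$$
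For $z$ near 1, the supremum is attained at the root $\theta(z)$ of $\psi'(\theta)=z$.

In Case N let $z(w)=1+\sqrt\lambda\,w$. In Case S let $z(w)$ be the positive root of $z-1=w\sqrt{\lambda z}$. In both cases $z(w)=1+\sqrt\lambda\,w+O(w^2)$. Define
$$H(w)=\Big(\frac{\lambda V(\theta)}{\lambda_1\psi''(\theta)}\Big)^{1/2}\bigg|_{\theta=\theta(z(w))},\qquad \varphi(w)=\frac12-\frac{I(z(w))}{w^2}.$$
These functions are analytic near $0$, and $H(0)=1$.

**Lemma 1** *As $w\to0$, $\varphi(w)=d\,w^{r-2}+O(|w|^{r-1})$.*

PROOF. Let $\psi_0(\theta)=\theta+\lambda\theta^2/2$ in Case N and $\psi_0(\theta)=(1-\sqrt{1-2\lambda\theta})/\lambda$ in Case S. The derivatives of $\psi_0$ at zero are $1,\lambda,\kappa_3,\kappa_4,\dots$, so
$$\psi(\theta)-\psi_0(\theta)=d\lambda^{r/2}\theta^r+O(|\theta|^{r+1}).$$
Near 1, the Legendre transform $I_0$ of $\psi_0$ is $(z-1)^2/(2\lambda)$ in Case N and $(z-1)^2/(2\lambda z)$ in Case S. Hence $I_0(z(w))=w^2/2$ in both cases.

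Let $\theta_0(z)$ be the maximizer for $I_0$. Evaluating each supremum at the maximizer of the other gives
$$(\psi-\psi_0)(\theta(z))\le I_0(z)-I(z)\le(\psi-\psi_0)(\theta_0(z)).$$
At $z=z(w)$ both maximizers equal $w/\sqrt\lambda+O(w^2)$, and the lemma follows. □

Next, let $\{x_i\}$ be a Poisson process on $\mathbb R$ with intensity $\mu$, and let $S(t)=\sum_iK(t-x_i)$. With $w=u/\sqrt\mu$, put
$$q(\mu,u)=\frac1{2\pi}\sqrt{\lambda_1/\lambda}\;\sum_\pm H(\pm w)\,e^{-\mu I(z(\pm w))}.$$
If $u\to\infty$ and $u^2/\mu\to0$, then $q(\mu,u)=\exp\{-u^2/2+o(u^2)\}$.

**Lemma 2** *There is an $\alpha\in(0,1)$, depending only on $K$, with the following property. Let $u\to\infty$, $u^2/\mu\to0$, $T\ge1$ and $\mu T\le e^{\alpha u^2}$. Let $y_\pm=\mu z(\pm w)+O(1/\mu)$. Then*
$$P\{S(t)\notin[y_-,y_+]\text{ for some }t\in[0,T]\}=q(\mu,u)\big[T(1+O(1/\mu))+O(1)\big].$$

PROOF. *Step 1: reduction to crossings.* Let $p(s)$ be the probability that $S$ leaves $[y_--s,y_++s]$ on $[0,T]$. Let $g$ be the triangular density on $[-1/\mu,1/\mu]$. The function $p$ is monotone, and moving $y_\pm$ by $1/\mu$ preserves the hypothesis. It is therefore enough to prove the formula for $\int p(s)g(s)\,ds$.

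Let $U(s)$ count the $t\in[0,T]$ at which either $S(t)=y_++s$ and $S'(t)>0$, or $S(t)=y_--s$ and $S'(t)<0$. By Sard's theorem, for each path and almost every $s$, neither level is a critical value or equals $S(0)$ or $S(T)$. For such $s$, the indicator of leaving differs from $U(s)$ by at most
$$U(s)\mathbf 1\{U(s)\ge2\}+\mathbf 1\{S(0)\notin[y_--s,y_++s]\}.\tag{4}$$
Moving a level by $O(1/\mu)$ changes $\mu I(y/\mu)$ by $O(1/\mu)$. By Chernoff's bound, the second term of (4) therefore has mean $O(q)$ for $|s|\le1/\mu$.

Write $S=S(0)$ and $S'=S'(0)$. Stationarity gives $E[g(S-y)S']=0$, so the change of variables formula yields
$$E\int U(s)g(s)\,ds=\frac T2\sum_\pm E\big[g(S-y_\pm)|S'|\big].\tag{5}$$

*Step 2: the mean number of crossings.* Let $y$ be one of $y_\pm$, and let $\theta=\theta(y/\mu)$, which tends to 0. Define $P_\theta$ by the density $e^{\theta S-\mu\psi(\theta)}$. Since $|S-y|\le1/\mu$ whenever $g(S-y)\neq0$,
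$$E[g(S-y)|S'|]=e^{-\mu I(y/\mu)}\,E_\theta[g(S-y)|S'|]\,(1+O(1/\mu)).\tag{6}$$

Put $\tau=\mu^{-1/2}$, $\Gamma=(K,K')$ and $\zeta=(\xi,\omega)$. Note that $\int K'e^{\theta K}=\int KK'e^{\theta K}=0$. Under $P_\theta$, the vector $\tau(S-y,S')$ is thus centered, with characteristic function
$$\chi_\tau(\zeta)=\exp\Big\{-\int_0^1(1-t)\int(\zeta\cdot\Gamma)^2e^{it\tau\zeta\cdot\Gamma}e^{\theta K}\,dv\,dt\Big\}.$$
Setting $\tau=0$ gives $\chi_0(\zeta)=\exp\{-(\psi''(\theta)\xi^2+V(\theta)\omega^2)/2\}$.

The Fourier transform $\hat g$ is nonnegative, has integral $2\pi\mu$, and satisfies $\hat g(\xi)=1+O(\xi^2/\mu^2)$. Use Fourier inversion for $g$ and the identity $|x|=\pi^{-1}\int(1-\cos\omega x)\,\omega^{-2}d\omega$. By Fubini's theorem,
$$E_\theta[g(S-y)|S'|]=\frac1{2\pi^2}\iint\hat g(\tau\xi)\,\mathrm{Re}\,\frac{2\chi_\tau(\xi,0)-\chi_\tau(\xi,\omega)-\chi_\tau(\xi,-\omega)}{2\omega^2}\,d\omega\,d\xi.\tag{7}$$
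With $\chi_0$ in place of $\chi_\tau$, the right side equals $\pi^{-1}\sqrt{V(\theta)/\psi''(\theta)}+O(1/\mu)$. We claim that $\mathcal E=\mathrm{Re}\,\chi_\tau-\chi_0$ satisfies
$$|\mathcal E|+|\partial_\omega^2\mathcal E|\le C\tau^2e^{-c|\zeta|^2}+C\mu e^{-c\mu}.\tag{8}$$

Let $c_0=1/\sup|\Gamma|$, and suppose first that $\tau|\zeta|\le c_0$. For $|\tau'|\le\tau$, the exponent in $\chi_{\tau'}$ has real part at most $-c|\zeta|^2$. Its derivatives in $\tau'$ and $\omega$ are bounded by polynomials in $|\zeta|$. Also, $\mathrm{Re}\,\chi_{\tau'}$ is even in $\tau'$. Taylor's theorem in $\tau'$ then gives (8).

Now let $\tau|\zeta|>c_0$. We have $|\partial^2_\omega\chi_\tau|\le C\mu|\chi_\tau|$ and $|\chi_\tau|=\exp\{-\mu\int(1-\cos\tau\zeta\cdot\Gamma)e^{\theta K}\}$. So (8) follows from
$$\inf_{|\zeta|\ge c_0}\int(1-\cos\zeta\cdot\Gamma)\,dv>0 .$$
To verify this, take a minimizing sequence $\zeta_k$ whose directions converge to a unit vector $\mathbf e$. The function $\mathbf e\cdot\Gamma$ is $C^1$, compactly supported and not identically zero. If $|\zeta_k|$ has a bounded subsequence, the infimum is attained and is positive. Otherwise, take an interval on which the derivative of $\mathbf e\cdot\Gamma$ stays away from zero. The substitution $x=\zeta_k\cdot\Gamma(v)/|\zeta_k|$ shows that the integral over this interval stays away from zero as well.

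In (7), apply the bound on $\partial_\omega^2\mathcal E$ for $|\omega|\le1$ and the bound on $\mathcal E$ for $|\omega|>1$. The contribution of $\mathcal E$ is $O(\tau^2+\mu^{5/2}e^{-c\mu})=O(1/\mu)$. Together with (6), this shows that (5) equals $Tq(\mu,u)(1+O(1/\mu))$.

*Step 3: multiple crossings.* Put $Z=(S-\mu)/\sqrt{\lambda\mu}$. Choose constants in the following order.

* Take $\sigma_1\in(0,1)$ with $\sigma_1^2>1-\lambda_1^2/(\lambda\lambda_2)$. The right side is the variance of $Z+(\lambda_1/\lambda_2)Z''$.
* Put $C_1=2\sqrt{\lambda_1/\lambda}$ and $t_0=(1-\sigma_1)/(2C_1)$.
* Let $\varrho=\sup_{|t|\ge t_0/2}|EZ(0)Z(t)|$. The Cauchy–Schwarz inequality and the compact support of $K$ give $\varrho<1$. Take $\sigma_2\in(0,1)$ with $\sigma_2^2>(1+\varrho)/2$.

We claim that, for some $\beta\in(0,1)$, outside an event of probability $O((\mu T)^2e^{-(1+\beta)u^2/2})$ the following hold for all $t,t'\in[0,T]$:
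$$|Z'(t)|\le C_1u,\qquad |Z(t)+\tfrac{\lambda_1}{\lambda_2}Z''(t)|<\sigma_1u,\qquad |Z(t)|+|Z(t')|<2\sigma_2u\ \text{ if }|t-t'|\ge t_0.\tag{9}$$
Indeed, except with probability $O(Te^{-\mu})$, every unit interval meeting $[-R,T+R]$ contains $O(\mu)$ points. Then $Z$, $Z'$ and $Z''$ are $C\sqrt\mu$-Lipschitz. They differ by $o(1)$ from their values at the nearest point of a grid of mesh $1/\mu$.

On the grid, apply Bernstein's inequality for Poisson integrals to $Z'(t)$, $Z(t)+(\lambda_1/\lambda_2)Z''(t)$ and $(Z(t)\pm Z(t'))/2$. Since $u^2/\mu\to0$, such a variable with variance at most $\sigma^2$ exceeds $x=O(u)$ in absolute value with probability at most $2\exp\{-(1-o(1))x^2/(2\sigma^2)\}$. A union bound proves the claim.

Suppose that (9) holds and that $t<t'$ are both counted by $U(s)$, where $|s|\le1/\mu$. At both points $|Z|=u(1+o(1))$, so the third inequality forces $t'-t<t_0$. By the first inequality, the two crossings are of the same level, and $|Z|>\sigma_1u$ on $[t,t']$. Thus $Z(t)=Z(t')$, while $Z'(t)$ and $Z'(t')$ are nonzero and have the same sign. Hence $Z'$ has an interior extremum, at which $Z''=0$. This contradicts the second inequality. So $U(s)\le1$ whenever (9) holds.

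Finally, $\int U(s)g(s)\,ds\le2\mu\int_0^T|S'(t)|\,dt$, and $\|S'\|_k=O(\sqrt\mu)$ for each fixed $k$. Choose $k$ with $(1+\beta)(1-1/k)\ge1+\beta/2$. By Hölder's inequality, the first term of (4), integrated against $g$, has mean $O((\mu T)^4e^{-(1+\beta/2)u^2/2})$. With $\alpha=\beta/20$ this is $o(q)$. □

We now pass to sampling from a general distribution. Fix $\gamma\in(0,1/3]$. Call a probability measure $Q$ *regular* if
$$|Q(J)-F(J)|\le h^{1+\gamma}$$
for every interval $J\subset[a-\varepsilon_0,b+\varepsilon_0]$ of length at most $h$. The measure $F$ is regular.

When $h=n^{-\delta}$, we take $\gamma=\min\{1/3,(1-\delta)/(4\delta)\}$. Then $nh^{1+2\gamma}\ge n^{(1-\delta)/2}$. Bernstein's inequality for intervals with endpoints on a grid of mesh $n^{-2}$, followed by monotonicity, gives
$$P\{F_n\text{ is not regular}\}=O(n^{-2}).\tag{10}$$

Let $Q$ be regular, and let $\tilde f_m$ be the kernel estimator based on $m$ independent draws from $Q$. Put $f_Q=E\tilde f_m$ and $N=mh$. Integration by parts gives $f_Q=f+O(h^\gamma)$ on $[a,b]$, and $f_F=f+O(h)$. Define
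$$D=\sqrt{N/\lambda}\,\sup\frac{|\tilde f_m-f_Q|}{\sqrt{f_Q}}\ \ \text{(Case N)},\qquad D=\sqrt{N/\lambda}\,\sup\frac{|\tilde f_m-f_Q|}{\sqrt{\tilde f_m}}\ \ \text{(Case S)}.$$
For $Q=F_n$ we have $M^*=\ell D-\ell^2$. For $Q=F$ and $m=n$ we have $M=\ell D(1+O(h))-\ell^2$. Put
$$\Lambda(u)=\frac1h\int_a^bq(Nf(t),u)\,dt,\qquad\Lambda_0(u)=2e^{(\ell^2-u^2)/2},\qquad G(u)=e^{-\Lambda_0(u)}\mathbf 1\{u\ge0\}.$$
By (1), with $w_t=u/\sqrt{Nf(t)}$,
$$\frac{\Lambda(u)}{\Lambda_0(u)}=\frac1{b-a}\int_a^b\frac12\sum_\pm H(\pm w_t)\exp\{u^2\varphi(\pm w_t)\}\,dt.\tag{11}$$
Fix $\varepsilon=\min(\alpha,\gamma)/20$. In the next two lemmas $h\to0$, and all bounds are uniform over regular $Q$.

**Lemma 3** *If $N/\ell^2\to\infty$ and $N\le h^{-\varepsilon}$, then, uniformly over $u>0$ with $|u^2/\ell^2-1|\le2\varepsilon$,*
$$P\{D\le u\}=e^{-\Lambda(u)}+O(1/N).$$

PROOF. Say that a *violation* occurs at $t$ if $N\tilde f_m(t)$ lies outside the interval with endpoints
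$$y_\pm(t)=Nf_Q(t)\,z\big(\pm u/\sqrt{Nf_Q(t)}\big).$$
Then $D\le u$ if and only if there is no violation in $[a,b]$.

Partition $[a,b]$ into consecutive blocks $J_1,\dots,J_k$ of equal length $h(T+2R)$, with $T\asymp h^{-4\varepsilon}$. In the stated range of $u$ we have $q(Nf(t),u)=h^{u^2/\ell^2+o(1)}$. The choice of $\varepsilon$ therefore gives
$$NT^2h^\gamma=O(1/N),\qquad \Lambda/T=O(1/N),\qquad Tq=O(1/N),\qquad NT=o(e^{\alpha u^2}).\tag{12}$$

*Step 1: one block.* Let $J$ be an interval of length $h(T'+2R)$, where $1\le T'\le T$. Its *core* is obtained by removing a piece of length $hR$ from each end; we assume that the core lies in $[a,b]$. Violations in the core depend only on the points in $J$. Take $t_J$ in the core, and put $\mu=Nf(t_J)$ and $n_0=\mu(T'+2R)$.

Suppose that the number of points in $J$ is binomial with parameters $m'\ge cm$ and $\pi'$, where $m'\pi'=mQ(J)(1+O(h^{1/3}))$. Suppose also that, given their number, the points are i.i.d. with law $Q(\cdot\mid J)$. We show that the probability of a violation in the core is
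$$q(\mu,u)\big[T'(1+O(1/N))+O(1)\big].\tag{13}$$

By regularity, $m'\pi'=n_0(1+O(h^\gamma))$. Both the binomial count and a Poisson count with mean $n_0$ exceed $6n_0$ with probability at most $e^{-n_0}=o(h^{10})$. On $\{0,\dots,\lfloor6n_0\rfloor\}$, the ratio of their probability functions is
$$\exp\{O(n_0^2/m'+n_0h^\gamma+n_0\pi')\}=1+O(1/N).$$
We may therefore replace the binomial count by the Poisson one.

The distribution function of $Q(\cdot\mid J)$ is within $O(h^\gamma)$ of the uniform one on $J$. The quantile coupling replaces each point by a uniform point at distance $O(Th^{1+\gamma})$. With at most $6n_0$ points, this changes $N\tilde f_m$ by $O(NT^2h^\gamma)=O(1/N)$.

On the core we also have $y_\pm(t)=\mu z(\pm u/\sqrt\mu)+O(Nh^\gamma)$. After rescaling by $h$, Lemma 2 gives an upper and a lower bound of the form (13). The term $o(h^{10})$ is absorbed in $O(q)$.

*Step 2: all blocks.* Put $V_j=J_1\cup\dots\cup J_j$. Since $f$ is positive to the right of $b$, we have $Q(V_j)\le1-c$. By Hoeffding's inequality, the number $\nu_j$ of points in $V_j$ is within $m^{2/3}$ of $mQ(V_j)$, except with probability $o(h^{10})$.

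Condition on the points in $V_{j-1}$. The count in $J_j$ is then binomial with $m'=m-\nu_{j-1}$ and $\pi'=Q(J_j)/(1-Q(V_{j-1}))$. As $m^{-1/3}\le h^{1/3}$, Step 1 applies outside the exceptional event. Let $a_j$ be the probability of no violation in the first $j$ cores. We obtain
$$a_j=a_{j-1}(1-p_j)+O(h^{10}),\qquad p_j=Tq(Nf(t_{J_j}),u)\,(1+O(1/N)).$$
Since $\partial\log q/\partial\log\mu=O(u^2)$, the quantity $q(Nf(t),u)$ varies over a block by a factor $1+O(1/N)$. Hence $\sum p_j=\Lambda(1+O(1/N))$. Also, $\max p_j=O(1/N)$ by (12). It follows that
$$a_k=\exp\{-\Lambda(1+O(1/N))\}+O(h^9)=e^{-\Lambda}+O(1/N).$$

Each of the $2k$ removed end pieces is itself a core with $T'=R$. By (13) and (12), the probability of a violation in any of them is $O(\Lambda/T)=O(1/N)$. □

**Lemma 4** *If $N\ge h^{-\varepsilon}/2$, then $\sup_u|P\{D\le u\}-G(u)|=O(h^{\varepsilon/3})$.*

PROOF. Consider Case N, and first take $m_0=\lfloor h^{-1-\varepsilon}\rfloor$. Lemma 3 and (11) give the error $O(\ell^3h^{\varepsilon/2})$ on $|u^2/\ell^2-1|\le2\varepsilon$. At the ends of this range $G$ is within $O(h^{2\varepsilon})$ of 0 or 1. By monotonicity, the bound holds for all $u$.

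For general $m$, let $\alpha_m$ be the uniform empirical process, and let $Q$ also denote the distribution function. We may write
$$\sqrt N(\tilde f_m-f_Q)(t)=h^{-1/2}\int\alpha_m(Q(t-hv))K'(v)\,dv .$$
By Komlós et al. (1975), $\alpha_m$ can be coupled with a Brownian bridge $B$ so that $\sup|\alpha_m-B|\le Cm^{-1/2}\log m$ with probability at least $1-C/m$. On that event, $D$ is within $CN^{-1/2}\log m=O(\ell^2h^{\varepsilon/2})$ of the same functional of $B$. The law of that functional does not depend on $m$. Apply this to both $m$ and $m_0$. Since $G'=O(\ell)$ on $(0,\infty)$ and $G(0)\le e^{-c/h}$, Case N follows.

If either version of $D$ is at most $3\ell$, then $\tilde f_m/f_Q=1+O(\ell/\sqrt N)$ uniformly. The two versions then differ by $O(\ell^2/\sqrt N)$. As $1-G(2\ell)=O(h^3)$, Case S follows from Case N. □

When $h=n^{-\delta}$ we have $nh\ge h^{-\varepsilon}$. Lemma 4 with $Q=F$ and $m=n$ then recovers the accompanying law of Konakov and Piterbarg (1984):
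$$\sup_x|P\{M\le x\}-G(\ell+x/\ell)|=O(h^{\varepsilon/3}).\tag{14}$$
In particular, $P\{M\le x\}\to\exp\{-2e^{-x}\}$.

### 2.3 Proofs of the theorems

We apply Lemmas 3 and 4 with $Q=F_n$. Their approximations are nonrandom and uniform in $Q$. By (10) and the Borel–Cantelli lemma, they hold almost surely. By (10) again, they hold unconditionally with an additional error $O(n^{-2})$.

PROOF OF THEOREM 1

Fix $x$ and put $u=\ell+x/\ell$, so that $\Lambda_0(u)\to2e^{-x}$. Along any subsequence with $N>h^{-\varepsilon}$ we have $\rho_n\to0$, and Lemma 4 gives (i) with $\Xi(0)=1$. We may therefore assume that $N\le h^{-\varepsilon}$. Then $P^*\{M^*\le x\}=e^{-\Lambda(u)}+o(1)$ by Lemma 3.

Uniformly in $t$ we have $w_t\to0$ and $H(\pm w_t)\to1$. By Lemma 1,
$$u^2\varphi(\pm w_t)=(\pm1)^r\,d\,\rho_nf(t)^{1-r/2}(1+o(1)).$$
If $\rho_n\to\rho<\infty$, the ratio (11) tends to $\Xi(\rho)$. If $\rho_n\to\infty$, it tends to 0 when $r$ is even and $d<0$, and to $\infty$ otherwise. This proves (i) and (ii).

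For $\rho>0$ we have $\Xi(\rho)\ne1$. Indeed, the integrand defining $\Xi$ is a hyperbolic cosine when $r$ is odd, and it lies strictly on one side of 1 when $r$ is even. By (14), Pólya's theorem and a subsequence argument, $\Delta_{mn}\to0$ if and only if $\rho_n\to0$. This is (iii).

The implication from right to left in (3) follows by applying (iii) to a maximizing sequence $m$. If the right side of (3) fails, then along a subsequence $m_n\le m:=\lceil C\ell^{2r/(r-2)}/h\rceil\le n$. For this $m$ we have $\rho_n\to C^{1-r/2}>0$, so the left side fails as well. □

PROOF OF COROLLARY 1

Repeat the proof of parts (i)–(iii) with $Q=F$, $m=n$ and $\gamma=1/3$. Lemmas 3 and 4 do not require $h$ to be a power of $n$. The factor $1+O(h)$ in $M$ changes $x$ by only $o(1)$. □

PROOF OF THEOREM 2

With $\lambda=1$, the numbers $\kappa_j=(2j-3)!!$, extended by $\kappa_1=\kappa_2=1$, are the moments $E(\chi^2_1)^{j-1}$. Gauss quadrature for the $\chi^2_1$ law gives nodes $0<y_1<\dots<y_r$ and weights $p_i>0$ such that
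$$\sum_{i=1}^rp_iy_i^{j-1}=\kappa_j,\qquad 1\le j\le r .$$
Let $W$ be the invertible matrix with entries $W_{ji}=y_i^j$, and let $\mathbf a^0=(p_i/y_i)_{i\le r}$. Then $W\mathbf a^0=(\kappa_1,\dots,\kappa_r)$. Let $\mathcal B$ be a closed ball about $\mathbf a^0$ inside the open positive orthant.

Fix a nonincreasing $C^\infty$ transition from 1 to 0 on $[0,1]$ that is constant near both ends. For $\mathbf a\in\mathcal B$ and $\eta>0$, define an even staircase $K_{\mathbf a}$ as follows. Moving right from the origin, it equals $y_r$ for a length $a_r/2$. It then descends to $y_{r-1}$ over a length $\eta$, along a rescaled copy of the transition. It stays there for a length $a_{r-1}/2$, and so on. The last descent is from $y_1$ to 0. This function is $C^\infty$, nonnegative and unimodal, and
$$\int K_{\mathbf a}^j=(W\mathbf a)_j+\eta t_j,\qquad1\le j\le r,$$
where $\mathbf t=(t_j)$ depends on neither $\mathbf a$ nor $\eta$.

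Let $\mathbf k=(\kappa_1,\dots,\kappa_{r-1},\kappa_r\pm\eta)$. For small $\eta$, the point $\mathbf a=W^{-1}(\mathbf k-\eta\mathbf t)$ lies in $\mathcal B$. The kernel $K_{\mathbf a}$ then has index $r$ and $d=\pm\eta/r!$. This settles $s=1$.

For $s\ge2$, choose even $C^\infty$ functions $b_i$ supported in $1\le|v|\le2$, with $\int v^{2j}b_i(v)\,dv=\mathbf 1\{i=j\}$ for $1\le i,j\le\lfloor s/2\rfloor$. For large $L$, put
$$\widetilde K_{\mathbf a}(v)=K_{\mathbf a}(v)-\sum_iL^{-2i-1}b_i(v/L)\int x^{2i}K_{\mathbf a}(x)\,dx .$$
Its moments of orders $1,\dots,s$ vanish. The correction is supported away from $K_{\mathbf a}$, so
$$\int\widetilde K_{\mathbf a}^j=(W\mathbf a)_j+\eta t_j+E_j(\mathbf a),$$
where $\mathbf E=(E_j)$ is continuous and $O(L^{-2})$ uniformly on $\mathcal B$. The continuous map
$$\mathbf a\mapsto W^{-1}(\mathbf k-\eta\mathbf t-\mathbf E(\mathbf a))=\mathbf a^0+O(\eta+L^{-2})$$
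sends $\mathcal B$ into itself when $\eta$ is small and $L$ is large. By Brouwer's theorem it has a fixed point, and the corresponding $\widetilde K_{\mathbf a}$ is the required kernel. □

PROOF OF THEOREM 3

Take $\varepsilon_1=\delta\varepsilon/4$, so that the error in (14) is $o(1/N)$. Consider $|u^2/\ell^2-1|\le2\varepsilon$. Since $N/\ell^6\to\infty$, we have $u^2w_t\to0$ uniformly in this range.

Let $A(w)$ and $B(w)$ be the odd and even parts of $\log H(w)+u^2\varphi(w)$. The integrand in (11) is $e^{B(w_t)}\cosh A(w_t)$. At $w=w_t$, Lemma 1 gives
$$\begin{array}{lll}
r=3:& A=d\,u^2w(1+o(1)),& B=O(u^2w^2);\\
r=4:& A=O(w),& B=d\,u^2w^2(1+o(1));\\
r\ge5:& A=O(w),& B=O(w^2).
\end{array}$$
In these three cases, $\Lambda/\Lambda_0-1$ is, respectively and uniformly in $u$,
$$\frac{d^2C_fu^6}{2N}(1+o(1)),\qquad\frac{d\,C_fu^4}{N}(1+o(1)),\qquad O\Big(\frac{\ell^2}N\Big).$$

In particular $\Lambda\sim\Lambda_0$. At the ends of the range, both distribution functions are therefore within $O(1/N)$ of 0 or 1. By Lemma 3, (14) and monotonicity,
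$$\Delta_{mn}=\sup_{|u^2/\ell^2-1|\le2\varepsilon}\big|e^{-\Lambda(u)}-e^{-\Lambda_0(u)}\big|+O(1/N).$$
The function $\Lambda_0e^{-\Lambda_0}$ has maximum $1/e$, attained where $u/\ell\to1$. It tends to zero uniformly where $u/\ell$ stays away from 1. The three assertions now follow from the mean value theorem. □

## 3 Examples

### 3.1 Ordinary kernels and the choice of m

If $K\ge0$ and $\sup K<3\lambda$, then $0<\int K^3<3\lambda^2$, so $r=3$ in both cases. Consistency then requires $mh\gg(\log n)^3$ in the sense of (3). In the range of Theorem 3, the bootstrap improves on the order $1/\log n$ of the double-exponential approximation exactly when $mh\gg(\log n)^4$.

The triweight kernel $K(v)=\frac{35}{32}(1-v^2)_+^3$ is an example. It has $d\approx0.168$ in Case N and $d\approx-0.284$ in Case S. In the range of Theorem 3, the studentized bootstrap therefore needs about $2.85$ times as many re-sampled points to reach the same accuracy.

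Theorem 1 also bears on the method of successive differences, which Mojirsheibani (2021) adapts from Bickel and Sakov (2008) to choose $m$. Two re-sample sizes at the critical scale whose ratio tends to one produce the same incorrect limit. A small difference between their bootstrap distributions thus does not certify consistency.

### 3.2 Failure in the dangerous direction

Take a kernel from Theorem 2 with $r$ even and $d<0$, and let $\log n\ll mh\ll(\log n)^{r/(r-2)}$. By Theorem 1(ii), every fixed quantile of $\widehat M_{mn}$ tends to $-\infty$, whereas $\widehat M_n$ is tight. The studentized bootstrap band for $Ef_n$ then has coverage tending to zero.

### 3.3 Reaching log n with a different statistic

No kernel satisfying (B) gives the threshold $\log n$ for $M_{mn}$ or $\widehat M_{mn}$. A statistic of likelihood ratio type, similar to those used for scanning by Rivera and Walther (2013), is consistent in the whole range $mh\gg\log n$. Put
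$$M^\circ_{mn}=\ell\,\sup\big\{2mh\,f_n\,I(f_{mn}/f_n)\big\}^{1/2}-\ell^2 .$$
Define $z(w)$ near zero by $I(z(w))=w^2/2$, with $z(w)-1$ having the sign of $w$. This function is analytic and equals $1+\sqrt\lambda\,w+O(w^2)$. By convexity of $I$, the event $\{M_{mn}^\circ\le x\}$ has the band form used in Lemma 3.

The proofs of Lemmas 2–4 apply unchanged, with this statistic in the role of Case S. Now $\varphi\equiv0$, so (11) is $1+O(\ell^2/N)$. Hence, under (A) and (B) with $h=n^{-\delta}$ and $0<\delta<1$,
$$\sup_x|P^*\{M^\circ_{mn}\le x\}-P\{M_n\le x\}|\to0\qquad\text{whenever }mh/\log n\to\infty .$$
If also $mh\le n^{\varepsilon_1}$, the distance is $O(\log n/(mh))$.

**Concluding Remarks.** The thresholds in Theorem 1 are exact for every kernel satisfying (B). The error asymptotics in Theorem 3 are established only for $mh\le n^{\varepsilon_1}$, and for $r\ge5$ we have only an upper bound. The kernels of Theorem 2 show what the studentized statistic can achieve. They have not been optimized for estimation risk or for small samples.

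## References

Anderson, C.W., Coles, S.G., Hüsler, J., 1997. Maxima of Poisson-like variables and related triangular arrays. Ann. Appl. Probab. 7, 953-971.

Bickel, P., Rosenblatt, M., 1973. On some global measures of the deviations of density function estimates. Ann. Statist. 1, 1071-1095.

Bickel, P., Sakov, A., 2008. On the choice of m in the m out of n bootstrap and confidence bounds for extrema. Statistica Sinica 18, 967-985.

Biermé, H., Desolneux, A., 2012. Crossings of smooth shot noise processes. Ann. Appl. Probab. 22, 2240-2281.

Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y., 2026. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Ibragimov, I.A., Linnik, Yu.V., 1971. Independent and Stationary Sequences of Random Variables. Wolters-Noordhoff, Groningen.

Jirak, M., Peer, D., 2027. Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments. arXiv:2612.50355.

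Komlós, J., Major, P., Tusnády, G., 1975. An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrscheinlich. Verwandte Geb. 32, 111-131.

Konakov, V.D., Piterbarg, V.I., 1984. On the convergence rate of maximal deviation distribution for kernel regression estimates. J. Multivariate Anal. 15, 279-294.

Mojirsheibani, M., 2021. A note on the performance of bootstrap kernel density estimation with small re-sample sizes. Statist. Probab. Lett. 178.

Rabinowitz, D., Siegmund, D., 1997. The approximate distribution of the maximum of a smoothed Poisson random field. Statistica Sinica 7, 167-180.

Rio, E., 1994. Local invariance principles and their application to density estimation. Probab. Theory Related Fields 98, 21-45.

Rivera, C., Walther, G., 2013. Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. Scand. J. Statist. 40, 752-769.

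Shuster, J., 1968. On the inverse Gaussian distribution function. J. Amer. Statist. Assoc. 63, 1514-1516.

Wu, W., Guo, X., Zhou, W.-X., 2026. Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.
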